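\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Control of 4NLS from sets of positive measure]{Global control and stabilization of the cubic biharmonic Schr\"odinger equation on the circle from space-time sets of positive measure}
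\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the cubic fourth order Schr\"odinger equation on the circle, focusing or defocusing, is globally exactly controllable in $L^2(\T)$ in any time $T>0$, by bounded controls supported in an arbitrary measurable set $E\subset\T\times(0,T)$ of positive measure. The data may be large, and $E$ need not contain an open set or a product set. The control builds up five large high-frequency modes, whose six-wave resonance cancels a prescribed Fourier mode of the state. We also prove exponential stabilization, uniformly on bounded subsets of $L^2(\T)$, by every bounded, nonnegative, time-periodic damping that is not zero almost everywhere. These results extend theorems of Capistrano-Filho and Cavalcante, in which the control region is open and the control time depends on the size of the data.
\end{abstract}
\maketitle

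\section{Introduction}

\subsection{Presentation of the model}
The cubic biharmonic Schr\"odinger equation (4NLS)
\begin{equation}\label{free}
i\partial_tu+\partial_x^2u-\partial_x^4u=\lambda|u|^2u,\qquad\lambda\in\R,
\end{equation}
goes back to work of Karpman \cite{Ka} and of Karpman and Shagalov \cite{KS} on higher order dispersion in nonlinear optics. We consider it on $\T=\R/2\pi\Z$, where it is globally well posed in $L^2$ and conserves the $L^2$ norm. See \cite{CC,OT,OW} for the Cauchy problem.

\subsection{Setting of the problem}
We study the forced equation
\begin{equation}\label{ctrl}
i\partial_tu+\partial_x^2u-\partial_x^4u=\lambda|u|^2u+g,\qquad u(0)=u^0,
\end{equation}
with complex valued $g$, and the damped equation
\begin{equation}\label{damp}
i\partial_tu+\partial_x^2u-\partial_x^4u+ia(x,t)^2u=\lambda|u|^2u,\qquad u(0)=u^0.
\end{equation}
Our aim is to answer the following two questions.

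\smallskip
\noindent\textbf{Exact control problem:} For which measurable sets $E\subset\T\times(0,T)$ can any two states in $L^2(\T)$ be joined in time $T$ by a control that vanishes outside $E$?

\smallskip
\noindent\textbf{Stabilization problem:} For which bounded, real, time-periodic coefficients $a$ do all solutions of \eqref{damp} decay exponentially?

\subsection{Previous results}
Capistrano-Filho and Cavalcante \cite{CC} proved exponential stabilization when $a=a(x)$ and $a^2$ has a positive lower bound on an open set. They deduced exact controllability between states of norm less than $R$, with $E=\omega\times(0,T)$, $\omega$ open, and $T$ large depending on $R$. Their strategy is that of Dehman, G\'erard and Lebeau \cite{DGL} and of Laurent \cite{La} for the second order equation. Song, Zheng and Zhou \cite{SZZ} obtained large time results for fourth order equations on compact manifolds, again with open control regions.

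For the second order cubic equation on $\T$, Niu and Xiang \cite{NX} recently proved global exact controllability in arbitrary time from $\omega\times(0,T)$, $\omega$ open. They inject a large oscillating packet supported in $\omega$ and reset it after each turn around the circle. This uses smooth functions supported in the control region and pulses at prescribed times. A general measurable set allows neither.

For rough control regions, the results we know are linear or local. Burq and Zworski \cite{BZw} and Burq and Zhu \cite{BZ} treat linear Schr\"odinger equations on tori. Niu, Wang and Xiang \cite{NWX} prove observability from any space-time set of positive measure, and decay under time-periodic damping, for a class of linear dispersive equations on $\T$ that covers the linear part of \eqref{free}. They also prove local controllability of the Korteweg--de Vries equation from products of measurable sets.

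\subsection{Notations and main results}
We give $\T$ total measure one and write $\|\cdot\|$ and $\|\cdot\|_4$ for the norms of $L^2(\T)$ and $L^4(\T)$. We put $e_n=e^{inx}$, $u=\sum u_ne_n$, and
\[
\cL=i\partial_t+\partial_x^2-\partial_x^4,\qquad p(n)=n^4+n^2,\qquad(\cL u)_n=i\dot u_n-p(n)u_n.
\]
The free linear group is $W(t)$. For $E\subset\T\times\R$, we write $E_t=\{x:(x,t)\in E\}$, and $L^\infty(E)$ is the space of bounded measurable functions vanishing outside $E$. Solutions belong to the space $X\subset C_tL^2_x\cap L^4_{x,t}$ of Section \ref{s2}. They are the same as the Bourgain space solutions of \cite{CC}.

We begin with stabilization.

\begin{theorem}\label{stab}
Let $\lambda\in\R$. Let $a\in L^\infty(\T\times\R)$ be real, periodic in $t$, and not zero almost everywhere. There is $\gamma>0$, and for each $R>0$ there is $C>0$, such that the solutions of \eqref{damp} with $\|u^0\|\le R$ satisfy
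\[
\|u(t)\|\le Ce^{-\gamma t}\|u^0\|,\qquad t\ge0.
\]
\end{theorem}

This includes every nonzero real $a\in L^\infty(\T)$. Our main result is the following.

\begin{theorem}\label{main}
Let $\lambda\in\R$, $T>0$, and let $E\subset\T\times(0,T)$ be measurable with $|E|>0$. For every $R>0$ there is $C>0$ with the following property. If $\|u^0\|,\|u^1\|\le R$, there is $g\in L^\infty(E)$ with
\[
\|g\|_{L^\infty}\le C(\|u^0\|+\|u^1\|)
\]
such that the solution of \eqref{ctrl} satisfies $u(T)=u^1$.
\end{theorem}

By conservation of mass, neither $a\ne0$ nor $|E|>0$ can be dropped. The constants are not explicit. For open sets, Theorem \ref{main} removes the restriction on the time in \cite[Theorem 1.3]{CC}, with the same regularity of the control.

\begin{corollary}\label{cor}
Let $\omega\subset\T$ be open and nonempty, $T>0$ and $s\ge0$. Any $u^0,u^1\in H^s(\T)$ can be joined in time $T$ by a control $g\in C([0,T];H^s(\T))$ supported in $\omega\times(0,T)$. The norm of $g$ in $L^\infty_tL^2_x$ stays bounded when $\|u^0\|$ and $\|u^1\|$ do.
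\end{corollary}

Let us describe the proof of Theorem \ref{main}. States with small low frequencies are easily damped, so the task is to cancel one given mode $k$ in a short time without enlarging the others. We raise five modes $k_1,\dots,k_5$ of size $N$, called \emph{pumps}, to amplitude about $N^{4/5}$, and then remove them. They are in exact six-wave resonance with $k$. The coupling coefficient is of size $N^{-4}$ and is nonzero because the dispersion is of fourth order. Hence the pumps move the mode $k$ by an amount of order one.

Since $E$ is rough, the large control also excites all other modes. However, the nonlinearity shifts the time frequency of a pump by a multiple of its squared amplitude. We average over this amplitude and over $N$, and find that for some choice the unwanted excitation is small. No regularity of $E$ is used.

Passing through a large auxiliary trajectory is Coron's return method \cite{Co}, used with high-frequency waves in \cite{NX}. Generating missing directions by nonlinear interaction is the idea of Agrachev and Sarychev \cite{AS}. Exchange of mass through six-wave resonances was studied for the quintic Schr\"odinger equation by Gr\'ebert and Thomann \cite{GT}, and normal forms for 4NLS appear in \cite{OT,OW}.

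Theorem \ref{stab} follows by the compactness--uniqueness scheme of \cite{DGL,La,CC} from a unique continuation property.

\begin{proposition}\label{ucp}
If a solution $u\in X(J)$ of \eqref{free} on a compact interval $J$ vanishes on a subset of $\T\times J$ of positive measure, then $u=0$.
\end{proposition}

We show that such a solution is analytic in $x$. Deriving analyticity from observability is an idea of Laurent and Loyola \cite{LL}, who obtain analyticity in time from open sets. The stability of observability under small translations of the set is used for linear equations in \cite{NWX}.

Sections \ref{s2} and \ref{s3} contain the basic estimates and the Cauchy theory, Section \ref{s4} local controllability, and Section \ref{s5} the compactness arguments. Proposition \ref{ucp} and Theorem \ref{stab} are proved in Sections \ref{s6} and \ref{s7}. Section \ref{s8} contains the resonant construction, and Section \ref{s9} proves Theorem \ref{main} and Corollary \ref{cor}.

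\section{Linear estimates}\label{s2}

\subsection{An auxiliary lemma}
Throughout the paper
\[
b=0.51,\qquad\sigma=1-b=0.49.
\]
For a continuous function $f$ on a compact interval $J$, put
\[
\var(f)=\sup_{t_0<\dots<t_r}\Big(\sum_i|f(t_i)-f(t_{i-1})|^{1/b}\Big)^b,\qquad\|f\|_V=\sup|f|+\var(f).
\]
This norm defines a Banach algebra $V$. For $F\in L^1(J)$ let $[F]$ be the $V$ norm of $t\mapsto\int_{\min J}^tF$. We estimate oscillating integrals as Young integrals, in the spirit of \cite{Gu}. In this section constants depend only on an upper bound for $|J|$.

\begin{lemma}\label{aux}
\begin{itemize}
\item[(i)] $[F]\le2\|F\|_{L^1}$ and $[fF]\lesssim\|f\|_V[F]$.
\item[(ii)] If $\Psi\in W^{2,1}(J)$ is real, $|\dot\Psi|\ge\Lambda>0$ and $\int_J|\ddot\Psi|\le\Lambda$, then $[e^{i\Psi}]\lesssim|J|^b\Lambda^{-\sigma}$.
\item[(iii)] $\var(f)^2\lesssim\iint_{J\times J}|f(t)-f(t')|^2|t-t'|^{-1-2b}\,dt\,dt'$.
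\end{itemize}
\end{lemma}

\begin{proof}
The first bound in (i) is clear. Since $2b>1$, Young's inequality \cite{Yo} gives
\[
\Big|\int_t^{t'}f\,dG\Big|\lesssim\|f\|_V\var(G|_{[t,t']}).
\]
Raise this to the power $1/b$ and sum over a partition to get the second. For (ii), integration by parts gives
\[
\Big|\int_t^{t'}e^{i\Psi}\Big|\le\min(t'-t,3/\Lambda)\le(t'-t)^b(3/\Lambda)^\sigma.
\]
Part (iii) is the embedding of \cite{FV}. By the Sobolev inequality and scaling, $|f(t')-f(t)|^2$ is at most $C(t'-t)^{2b-1}$ times the double integral over $[t,t']^2$. One then sums with H\"older's inequality.
\end{proof}

\subsection{Strichartz and trilinear estimates}
Define the space $X=X(J)$, and a norm for $F\in L^1(\T\times J)$, by
\[
\|u\|_X^2=\sum_n\|e^{ip(n)t}u_n\|_V^2,\qquad\|F\|_Y^2=\sum_n[e^{ip(n)t}F_n]^2.
\]
Then $X\subset C(J;L^2)$. Frequency truncations converge in $X$, and translations in $x$ are strongly continuous on $X$. For every $t\in J$,
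\begin{equation}\label{duh}
\|u\|_X\le\|u(t)\|+2\|\cL u\|_Y,\qquad\|F\|_Y\le2\|F\|_{L^1_tL^2_x}.
\end{equation}

Let $\Gamma$ be the set of $(n_1,n_2,n_3,n_4)\in\Z^4$ with $n_1-n_2+n_3=n_4$ and $n_2\ne n_1,n_3$. Then
\begin{equation}\label{split}
u\bar vw=\cN(u,v,w)+\langle u,v\rangle w+\langle w,v\rangle u-\sum_nu_n\bar v_nw_ne_n,
\end{equation}
where $\cN(u,v,w)=\sum_\Gamma u_{n_1}\bar v_{n_2}w_{n_3}e_{n_4}$. We write $\cN(u)=\cN(u,u,u)$. The last three terms in \eqref{split} are bounded in $L^2$ by $\|u\|\|v\|\|w\|$, so we may apply H\"older's inequality to $\cN$ as to a product. On $\Gamma$ we have the factorization (compare \cite{OT})
\begin{equation}\label{phi}
\begin{split}
\Phi&:=p(n_1)-p(n_2)+p(n_3)-p(n_4)\\
&=(n_1-n_2)(n_1-n_4)\Big(\sum_in_i^2+2(n_1+n_3)^2+2\Big).
\end{split}
\end{equation}
The exchanges $n_1\leftrightarrow n_3$, $n_2\leftrightarrow n_4$ and $(n_1,n_3)\leftrightarrow(n_2,n_4)$ preserve $\Gamma$ and $|\Phi|$. Hence, for each position $i$,
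\begin{equation}\label{HS}
\sum_{\Gamma,\ n_i=n}|\Phi|^{-2\sigma}\lesssim\Big(\sum_{m\ne0}|m|^{-2\sigma}(\langle n\rangle+|m|)^{-2\sigma}\Big)^2\lesssim\langle n\rangle^{2-8\sigma},
\end{equation}
where $\langle n\rangle=1+|n|$. This is summable in $n$.

\begin{lemma}\label{tri}
We have $\|u\bar vw\|_Y\lesssim|J|^{1/2}\|u\|_X\|v\|_X\|w\|_X$ and $\|u\|_{L^4(\T\times J)}\lesssim\|u\|_X$.
\end{lemma}

\begin{proof}
By truncation it suffices to treat functions with finitely many modes. By Lemma \ref{aux}(i),(ii), each term of $\cN(u,v,w)$ contributes at most $C|J|^b|\Phi|^{-\sigma}$ times the product of three $V$ norms. Sum with the Cauchy--Schwarz inequality and \eqref{HS}. The other terms of \eqref{split} are estimated in $L^1_tL^2_x$. Finally, Lemma \ref{aux}(i) gives $\int_J\langle|u|^2u,u\rangle\,dt\lesssim\||u|^2u\|_Y\|u\|_X$.
\end{proof}

Infinite sums over $\Gamma$ are always understood as limits of frequency truncations, which converge in $L^4_{x,t}$.

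\section{Well-posedness for 4NLS}\label{s3}

\begin{proposition}\label{wp}
Let $G:J\times L^2\to L^2$ be measurable in $t$ and uniformly Lipschitz in $u$, with $G(t,0)=0$. For $u^0\in L^2$ and $g\in L^1(J;L^2)$, the problem
\[
\cL u=\lambda|u|^2u+G(t,u)+g,\qquad u(\min J)=u^0,
\]
has a unique solution $u\in X(J)$, and
\begin{equation}\label{mass}
\tfrac{d}{dt}\|u\|^2=2\im\langle G(t,u)+g,u\rangle.
\end{equation}
The map $(u^0,g)\mapsto u$ is bounded and Lipschitz on bounded sets, uniformly for bounded $\lambda$. If $G=0$ it is $C^1$ over $\R$. The same holds with $|u|^2u$ replaced by $(|u|^2-2\|u\|^2)u$.
\end{proposition}

\begin{proof}
By \eqref{duh} and Lemma \ref{tri}, the Duhamel map is a contraction on a ball of $X(J')$, once $|J'|$ is small in terms of $|\lambda|$, the norms of the data and the Lipschitz constant of $G$. This gives local existence, uniqueness and the stated dependence on the data. Since $u\in L^4$ and $|u|^2u\in L^{4/3}$, we may pair the equation with frequency truncations of $u$ and pass to the limit, which gives \eqref{mass}. Gronwall's lemma then bounds $\|u(t)\|$, and a bounded number of steps covers $J$.
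\end{proof}

By Lemma \ref{aux}(iii), $X$ contains the Bourgain space $\{u:W(-t)u\in H^b(J;L^2)\}$. So our solutions agree with those of \cite[Theorem 3.1]{CC}. If $u$ solves \eqref{ctrl}, then $\bar u(x,T-t)$ solves the same equation with control $\bar g(x,T-t)$. We call this time reversal.

\section{Local controllability}\label{s4}

We use the following result of Niu, Wang and Xiang \cite[Proposition 1.5]{NWX}. If $P$ is a monic polynomial of degree at least two with integer coefficients, and $E\subset\T\times J$ has positive measure, then $\|\varphi\|\le C\|e^{itP(-i\partial_x)}\varphi\|_{L^2(E)}$. Taking $P=p$ and conjugating, we get
\begin{equation}\label{obs}
\|\varphi\|\le C\|W(t)\varphi\|_{L^2(E)},\qquad\varphi\in L^2(\T).
\end{equation}

\begin{proposition}\label{local}
Let $E\subset\T\times J$ have positive measure. There are $\delta_0,C>0$ such that any state $u^0$ with $\|u^0\|\le\delta_0$ can be steered to zero during $J$ by some $g\in L^\infty(E)$ with $\|g\|_{L^\infty}\le C\|u^0\|$.
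\end{proposition}

\begin{proof}
By \eqref{obs}, Lemma \ref{tri} and $\|f\|_{L^2}\le\|f\|_{L^1}^{1/3}\|f\|_{L^4}^{2/3}$, the map $\varphi\mapsto W(t)\varphi$ is bounded below from $L^2(\T)$ to $L^1(E)$. So its adjoint $g\mapsto\int_JW(-t)g(t)\,dt$ maps $L^\infty(E)$ onto $L^2(\T)$.

Let $\Theta(g)$ be the initial value of the solution with control $g$ and final value zero. Then $\Theta:L^\infty(E)\to L^2$ is $C^1$, $\Theta(0)=0$, and $\Theta'(0)$ is onto. By Graves' theorem \cite{Gr}, under these conditions every small $u^0$ has a preimage of norm at most $C\|u^0\|$.
\end{proof}

\section{Propagation of compactness}\label{s5}

\begin{lemma}\label{equi}
Let $(v^m)$ be bounded in $X(J)$, with $v^m_n\to0$ uniformly on $J$ for each $n$. Then $|v^m|^2-\|v^m(t)\|^2\rightharpoonup0$ in $L^2(\T\times J)$.
\end{lemma}

\begin{proof}
The sequence is bounded in $L^2$ and has zero mean in $x$. So it suffices to test against $\one_{J'}(t)e_j$, where $J'$ is an interval and $j\ne0$. This gives $\sum_n\int_{J'}v^m_{n+j}\bar v^m_n\,dt$. Each term tends to zero. By Lemma \ref{aux}, the terms with $|n|>n_0$ contribute at most $C\sup_{|n|>n_0}|p(n+j)-p(n)|^{-\sigma}$, which tends to zero as $n_0\to\infty$.
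\end{proof}

The phase in the next lemma was found by Molinet \cite{Mo} for the second order equation.

\begin{lemma}\label{weak}
Let $a\in L^\infty(\T\times J)$ be real and $\lambda_m\to\lambda'$. Let $(v^m)$ be bounded in $X(J)$, with $\cL v^m+ia^2v^m=\lambda_m|v^m|^2v^m$. Along a subsequence, $v^m_n\to v_n$ for each $n$ and $\|v^m(t)\|^2\to\mathfrak m(t)$, uniformly on $J$. Moreover $v\in X$, and for some real $\alpha\in C^1(J)$ the function $e^{i\alpha}v$ solves the same equation with coefficient $\lambda'$.
\end{lemma}

\begin{proof}
For fixed $n$, the derivatives $\dot v^m_n$ are bounded in $L^{4/3}(J)$. The masses are uniformly Lipschitz by \eqref{mass}. The Arzel\`a--Ascoli theorem gives the subsequence, and Fatou's lemma gives $v\in X$.

The integral of $e^{ip(n)t}\cN(v^m)_n$ over an interval is a series whose terms converge and whose tails are uniformly small, by Lemma \ref{aux} and \eqref{HS}. Passing to the limit in \eqref{split}, we find
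\[
\cL v+ia^2v=\lambda'|v|^2v+2\lambda'(\mathfrak m-\|v\|^2)v.
\]
Take $\dot\alpha=2\lambda'(\mathfrak m-\|v\|^2)$.
\end{proof}

\begin{proposition}\label{high}
Let $0<T_1<T_2$, let $E\subset\T\times(T_1,T_2)$ have positive measure, and let $R,\delta_0>0$. There are $n_0,\varepsilon_0,C>0$ with the following property. If $t_0\in[0,T_1]$, $\|u(t_0)\|\le R$, and $|u_n(t_0)|\le\varepsilon_0$ for $|n|\le n_0$, then some $g\in L^\infty(E)$ with $\|g\|_{L^\infty}\le C$ gives $\|u(T_2)\|\le\delta_0$.
\end{proposition}

\begin{proof}
Fix $\gamma>0$ with $Re^{-\gamma|E|}<\delta_0/2$. We claim that, for suitable $n_0$ and $\varepsilon_0$, the feedback $g=-i\gamma\one_Eu$ gives $\|u(T_2)\|\le\delta_0/2$.

Otherwise there are times $t_m\in[0,T_1]$ and solutions $v^m$, which we extend back to time $0$, such that $\|v^m(0)\|\le R$, $v^m_n(t_m)\to0$ for each $n$, and $\|v^m(T_2)\|>\delta_0/2$. The limit $v$ in Lemma \ref{weak} vanishes at some time in $[0,T_1]$, so $v=0$ by \eqref{mass}. Lemma \ref{equi} and \eqref{mass} now give
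\[
\mathfrak m(t)=\mathfrak m(0)-2\gamma\int_0^t|E_{t'}|\,\mathfrak m(t')\,dt'.
\]
Hence $\mathfrak m(T_2)\le R^2e^{-2\gamma|E|}<\delta_0^2/4$, a contradiction.

These controls are bounded in $L^4_{x,t}$. Replacing $g$ by $g\one_{\{|g|\le C\}}$ changes it by $O(1/C)$ in $L^2_{x,t}$. For large $C$, this changes $u(T_2)$ by at most $\delta_0/2$.
\end{proof}

\section{Unique continuation property}\label{s6}

\begin{proof}[Proof of Proposition \ref{ucp}]
Let $u=0$ on $E$, with $|E|>0$, and put $\mathcal Bv=\lambda(2|u|^2v+u^2\bar v)$. By conservation of mass we may shorten $J$, keeping $|E|>0$. By Lemma \ref{tri} we may thus assume $\|\mathcal Bv\|_Y\le\frac14\|v\|_X$.

\smallskip\noindent\textit{Step 1. An estimate for the linearized operator.}
For $v\in X$ with $\cL v\in L^1$, we claim that
\begin{equation}\label{lin}
\|v\|_X\le C\Big(\|(\cL-\mathcal B)v\|_Y+\|v\|_{L^2(E)}+\sup_J\|v(t)\|_{H^{-1}}\Big).
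\end{equation}
Otherwise there are $v^m$ with $\|v^m\|_X=1$ for which the right side tends to zero. By \eqref{duh}, $\|v^m(t)\|\ge1/4$ on $J$ for large $m$. Lemma \ref{equi} gives $\liminf\|v^m\|^2_{L^2(E)}\ge|E|/16$, a contradiction.

\smallskip\noindent\textit{Step 2. Every $\partial_x^ku$ belongs to $X$ and vanishes a.e.\ on $E$.}
Assume this up to order $k$, and set
\[
v^h=h^{-1}\big(\partial_x^ku(\cdot+h,\cdot)-\partial_x^ku\big).
\]
This function vanishes a.e.\ on $E\cap(E-(h,0))$. So, as $h\to0$,
\begin{equation}\label{small}
\|v^h\|_{L^2(E)}\le|E\setminus(E-(h,0))|^{1/4}\|v^h\|_{L^4}=o(1)\|v^h\|_X.
\end{equation}

Expand $\cL v^h$ by the Leibniz rules for derivatives and differences. The terms in which the difference quotient falls on a derivative of order $k$ add up to $\mathcal Bv^h$, except that some factors $u$ are translated. They therefore differ from $\mathcal Bv^h$ by $o(1)\|v^h\|_X$ in $Y$. All other terms are products of three functions bounded in $X$. Also $\|v^h(t)\|_{H^{-1}}\lesssim\|\partial_x^ku\|_X$.

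Thus \eqref{lin} shows that $v^h$ is bounded in $X$. By Fatou's lemma $\partial_x^{k+1}u\in X$, and by \eqref{small} it vanishes a.e.\ on $E$.

\smallskip\noindent\textit{Step 3. Analyticity.}
Put $x_k=\|\partial_x^ku\|_X/k!$. Applying \eqref{lin} to $\partial_x^ku$ gives, with $C$ independent of $k\ge1$,
\[
x_k\le Cx_{k-1}+C\sum_{\substack{i+j+l=k\\ i,j,l<k}}x_ix_jx_l.
\]
So $f_K=\sum_{k=1}^Kx_k\rho^k$ satisfies $f_0=0$ and
\[
f_K\le C\rho(x_0+f_{K-1})+C(3x_0f_{K-1}^2+f_{K-1}^3).
\]
Choose $\theta>0$ with $C(3x_0\theta+\theta^2)\le1/2$, and then $\rho>0$ with $C\rho(x_0+\theta)\le\theta/2$. By induction $f_K\le\theta$ for all $K$. Hence $u(t)$ is real analytic for each $t$. For some $t$ it vanishes on a subset of $\T$ of positive measure. Then $u(t)=0$, and $u=0$ by conservation of mass.
\end{proof}

\section{Stabilization: Global result}\label{s7}

\begin{proof}[Proof of Theorem \ref{stab}]
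Let $T$ be a period of $a$. We claim that solutions of \eqref{damp} with $\|u^0\|\le R$ satisfy
\begin{equation}\label{nobs}
\|u^0\|^2\le C_R\int_0^T\|au\|^2\,dt.
\end{equation}
If not, divide a sequence of counterexamples by their initial norms. We obtain $v^m$ as in Lemma \ref{weak}, with $|\lambda_m|\le|\lambda|R^2$, $\|v^m(0)\|=1$ and $av^m\to0$ in $L^2_{x,t}$. By \eqref{mass}, $\mathfrak m\equiv1$.

The limit satisfies $av=0$. So $e^{i\alpha}v$ solves \eqref{free} with coefficient $\lambda'$ and vanishes where $a\ne0$. By Proposition \ref{ucp}, $v=0$. Lemma \ref{equi} then gives $\iint a^2|v^m|^2\to\iint a^2>0$, a contradiction.

By \eqref{nobs} and \eqref{mass}, the norm is multiplied in each period by at most a factor smaller than one, depending only on $R$. After a number of periods depending only on $R$ the norm is at most one. From then on the rate for $R=1$ applies.
\end{proof}

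\section{Removal of one Fourier mode}\label{s8}

This section proves the key step of Theorem \ref{main}.

\begin{proposition}\label{kick}
Let $\lambda\ne0$, $k\in\Z$ and $R,\eta,\varepsilon>0$. There is $\tau_0\in(0,1]$ with the following property. Suppose that $|J|\le\tau_0$, that $E\subset\T\times J$ is measurable, and that $\{t:|E_t|\ge\eta\}$ has positive measure. Then there is $C_*$ such that every $u^0$ with $\|u^0\|\le R$ can be steered during $J$, by some $g\in L^\infty(E)$ with $\|g\|_{L^\infty}\le C_*$, to a state $u^1$ with
\begin{equation}\label{goal}
|u^1_k|\le\varepsilon,\qquad\sum_n\big(|u^1_n|-|u^0_n|\big)_+^2\le\varepsilon^2.
\end{equation}
\end{proposition}

The statement is unchanged if $u$ and $g$ are multiplied by $\exp(2i\lambda\int^t\|u\|^2)$. By \eqref{split}, we may therefore work with the equation
\begin{equation}\label{wick}
i\dot u_n-p(n)u_n=G_n:=-\lambda|u_n|^2u_n+\lambda\cN(u)_n+g_n.
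\end{equation}

We shall choose, in this order, a large $K$, a small $\delta\in(0,1)$, a large $L\ge K$ and a small $\tau_0$. After $J$ and $E$ are given, we choose a large integer $N$. Set
\[
A=N^{0.81},\qquad M=N^{0.8}.
\]
Constants $C$, and those implied by $\lesssim$, $\sim$ and $O(\cdot)$, depend only on $\lambda,k,R,\eta$. Constants $C_K$ may also depend on $K$. Constants $C'$ may depend on everything except $N$ and $u^0$. The symbol $o(1)$ refers to $N\to\infty$, uniformly for $\|u^0\|\le R$.

\subsection{The resonant frequencies}
For a parameter $\ell$ put $d=\ell^2+\ell+1$ and
\begin{align*}
\kappa&=(\ell^2-1,\ 2\ell+1,\ -\ell^2-2\ell,\ d,\ -d),\\
\bk=(k_1,\dots,k_5)&=N\kappa+k\,(\ell,\ 1,\ -\ell-1,\ \ell,\ -\ell-1),\qquad k_6=k.
\end{align*}
By expansion, the triples $(k_1,k_2,k_3)$ and $(k_4,k_5,k_6)$ have sum zero and the same sum of squares, which we call $2\varsigma$. For a triple with sum zero, the sum of fourth powers is half the square of the sum of squares. So, with $q^*=(1,1,1,-1,-1)$,
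\begin{equation}\label{res}
q^*\cdot\bk=k,\qquad\sum_{j=1}^5q^*_jp(k_j)=p(k).
\end{equation}
Let $\mathcal Q=\{q\in\Z^5:\sum q_j=1,\ \sum|q_j|\le5\}$.

\begin{lemma}\label{generic}
There is an integer $\ell$ such that, for large $N$:
\begin{itemize}
\item[(a)] $|q\cdot\bk-q'\cdot\bk|\gtrsim N$ for distinct $q,q'\in\mathcal Q$;
\item[(b)] $|p(q\cdot\bk)-\sum q_jp(k_j)|\gtrsim N^4$ for every $q\in\mathcal Q$ other than $q^*$ and the five coordinate vectors.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to show that none of the finitely many polynomials $(q-q')\cdot\kappa$ and $(q\cdot\kappa)^4-\sum q_j\kappa_j^4$ vanishes identically in $\ell$. At $\ell=1,-1,0,-2,-\frac12,\infty$, the first three entries of $\kappa/d$ run through the permutations of $(0,1,-1)$. The last two are always $(1,-1)$.

If $(q-q')\cdot\kappa\equiv0$, it follows that the first three entries of $q-q'$ are equal, and so are the last two. The entries add up to zero, so $q-q'\in\Z(2,2,2,-3,-3)$. As $\sum|q_j-q_j'|\le10$, we get $q=q'$.

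If the second polynomial vanishes identically, then
\[
1-q_i=\big(q_4-q_5\pm(q_{i'}-q_{i''})\big)^4
\]
for both signs, whenever $\{i,i',i''\}=\{1,2,3\}$. Hence $q_1,q_2,q_3\in\{0,1\}$. If all three vanish, then $|q_4-q_5|=1=q_4+q_5$, and $q$ is a coordinate vector. If $q_i=1$, then $q_4=q_5$ and $q_{i'}=q_{i''}$, so $q$ is a coordinate vector or $q^*$.
\end{proof}

Fix this $\ell$. Then $|k_j|\sim N$ for $j\le5$. The elements of $S=\{k_1,\dots,k_5\}$ are the \emph{pumps}. The integers $k_j+m$ with $j\le 5$ and $0<|m|\le M$ are the \emph{side bands}. By (a), no $q\cdot\bk$ with $q\in\mathcal Q$ is a side band, and $k$ is neither a pump nor a side band.

Let $\Gamma_r$ be the set of quadruples in $\Gamma$ with exactly $r$ entries in $S$, and let $\cN^r$ be the corresponding part of $\cN$. By (a), $\Gamma_4$ is empty. The set $\Gamma_3$ has boundedly many elements. On it $|\Phi|\sim N^4$, and the entry outside $S$ is $q\cdot\bk$ for some $q\in\mathcal Q$ with $\sum|q_j|=3$.

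Call a quadruple in $\Gamma_2$ \emph{near} if $\min(|n_1-n_2|,|n_1-n_4|)\le M$, and \emph{far} otherwise. A near quadruple splits into two pairs. Each pair consists of a pump and one of its side bands, in positions of opposite parity.

The next lemma computes the six-wave coefficient.

\begin{lemma}\label{coef}
For $\{i,i',i''\}=\{1,2,3\}$ and $l\in\{4,5,6\}$, let $\Phi_{il}$ be the value of $\Phi$ when $(n_1,n_2,n_3)=(k_{i'},k_l,k_{i''})$. Then $\mathfrak c:=4\lambda^2\sum_{i,l}\Phi_{il}^{-1}$ is positive, and $\mathfrak c\sim N^{-4}$.
\end{lemma}

\begin{proof}
Put $\xi_{il}=k_i^2+k_ik_l+k_l^2\ge0$. We have $k_{i'}+k_{i''}=-k_i$ and $k_{i'}k_{i''}=k_i^2-\varsigma$. So $(k_l-k_{i'})(k_l-k_{i''})=\xi_{il}-\varsigma$, and \eqref{phi} gives
\[
\Phi_{il}=-2(\xi_{il}-\varsigma)(\xi_{il}+\varsigma+1).
\]
The polynomials $\prod_{i\le3}(x-k_i)$ and $\prod_{l\ge4}(x-k_l)$ differ by a constant. Hence $\Pi=\prod_{i\le3}(k_l-k_i)\ne0$ does not depend on $l$, and
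\begin{equation}\label{zero}
\sum_{i,l}\frac1{\xi_{il}-\varsigma}=\frac1\Pi\sum_{i,l}(k_l-k_i)=0.
\end{equation}
Partial fractions now give
\[
\mathfrak c=\frac{2\lambda^2}{2\varsigma+1}\sum_{i,l}\frac1{\xi_{il}+\varsigma+1},
\]
and every denominator is positive and of size $N^2$.
\end{proof}

\begin{remark}
For the dispersion $n^2$, the corresponding coefficient is a multiple of the vanishing sum \eqref{zero}. So this construction does not apply to the second order cubic equation.
\end{remark}

\subsection{The control profiles}
By the Riemann--Lebesgue lemma and Egorov's theorem, there is a set $\cT\subset\{t:|E_t|\ge\eta\}$ of positive measure such that the Fourier coefficients $h_n(t)$ of
\[
h(x,t)=\one_\cT(t)\one_E(x,t)/|E_t|
\]
tend to zero as $|n|\to\infty$, uniformly in $t$. Here $h=0$ for $t\in\R\setminus\cT$. Note that $h$ is real and $h_0=\one_\cT$.

For large $N$, the matrix $(h_{k_j-k_l}(t))_{j,l\le5}$ is uniformly close to the identity on $\cT$. Inverting it, we find linear combinations $H_j$ of $he_{k_1},\dots,he_{k_5}$, with coefficients depending on $t$, such that
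\begin{equation}\label{H}
(H_j)_{k_l}=\delta_{jl}\one_\cT,\qquad|H_j|\lesssim\one_E\one_\cT,\qquad|H_j-he_{k_j}|\lesssim\sum_{l\ne l'}|h_{k_l-k_{l'}}|.
\end{equation}

Let $\cS=(N^2+\partial_t)^{-1}$, acting on $L^2(\R)$, and put
\[
f_{j,n}(t)=h_{n-k_j}(t)\,e^{i(p(n)-p(k_j))t}.
\]

\begin{lemma}\label{goodN}
There are arbitrarily large $N$ for which
\begin{align}
\sum_{j\ne l}\sum_{|m|\le M}\|h_{k_j-k_l+m}\|_{L^2(\R)}^2&\lesssim N^{-1/5},\label{G1}\\
\sum_j\sum_{n\ne k_j}\|\cS f_{j,n}\|_{L^2(\R)}^2&\lesssim N^{-5}.\label{G2}
\end{align}
\end{lemma}

\begin{proof}
We average over $N_0\le N<2N_0$, using $\sum_n\|h_n\|_{L^2}^2\lesssim1$. A given integer equals $k_j-k_l+m$ for $O(N_0^{4/5})$ pairs $(N,m)$. So \eqref{G1} holds on average.

For $m\ne0$ let $\Delta=p(k_j+m)-p(k_j)$. By Plancherel's theorem, $\|\cS f_{j,k_j+m}\|_{L^2}^2$ is a constant times
\[
\int_\R\frac{|\widehat{h_m}(\xi)|^2}{N^4+(\xi+\Delta)^2}\,d\xi.
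\]
Now $\partial_N\Delta=\kappa_jm\,(4(3k_j^2+3k_jm+m^2)+2)$ has constant sign and modulus $\gtrsim N_0^2$. Hence $\sum_N(N^4+(\xi+\Delta)^2)^{-1}\lesssim N_0^{-4}$, uniformly in $\xi$ and $m$. So \eqref{G2} holds on average. Markov's inequality gives an $N$ satisfying both bounds.
\end{proof}

From now on $N$ is one of these integers. In particular, by \eqref{H},
\begin{equation}\label{gram}
\|H_j-he_{k_j}\|_{L^2_{x,t}}\lesssim N^{-1/10}.
\end{equation}

Split $J$ into consecutive intervals $J_1,J_2,J_3$, each meeting $\cT$ in positive measure. Translate time so that $J_2=[0,\tau]$. On any of these intervals, if $|Z|\le B$ and $|\dot Z|\le C'BA^2$, then
\begin{equation}\label{ibp}
[Zf]\le N^2[Z\cS f]+C'B\big(A^2\|\cS f\|_{L^2}+\|\cS f\|_{L^2}^\sigma\|f\|_{L^2}^b\big),\qquad f\in L^2(\R).
\end{equation}
To see this, write $Zf=N^2Z\cS f-\dot Z\cS f+\partial_t(Z\cS f)$. For the last term use Lemma \ref{aux}(iii), and interpolate between $\|Z\cS f\|_{L^2}\le B\|\cS f\|_{L^2}$ and $\|Z\cS f\|_{H^1}\le C'B\|f\|_{L^2}$.

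The intervals $J_1$ and $J_3$ serve to switch the pumps on and off.

\begin{lemma}\label{switch}
Let $J'$ be $J_1$ or $J_3$. Let $R'\ge1$ be independent of $N$, with $\tau_0^{1/2}R'^2$ sufficiently small. Suppose $\|\varphi\|\le R'$ and $|\alpha_j|\le R'$ for $j\le5$. Then a control in $L^\infty(E)$ of norm at most $C'R'$ steers \eqref{wick} during $J'$ from $\varphi$ to within $C\tau_0^{1/2}R'^3+o(1)$ of
\[
\sum_j\alpha_je_{k_j}+\sum_{n\notin S}e^{-ip(n)|J'|}\varphi_ne_n.
\]
\end{lemma}

\begin{proof}
Take $g=\sum_j\gamma_je^{-ip(k_j)t}H_j$. By \eqref{H}, we can choose constants $|\gamma_j|\le2R'/|\cT\cap J'|$ so that the solution of the linear equation has final coefficients $\alpha_j$ at the pumps. The pump modes of $g$ have $Y$ norm $O(R')$. The other modes have $Y$ norm $o(1)$, by \eqref{gram}, \eqref{G2} and \eqref{ibp} with $Z=1$. By the contraction argument of Section \ref{s3}, the solution of \eqref{wick} differs from the linear one by $O(\tau_0^{1/2}R'^3)$ in $X$.
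\end{proof}

\subsection{The reference pumps}
Choose $\beta\in\mathbb C$ with
\[
\delta\le|\beta|\le R+1,\qquad|\beta-e^{-ip(k)|J_1|}u^0_k|\le\delta.
\]
This is the amount to be removed from the mode $k$. Let $t_*$ divide $\cT\cap J_2$ into two parts of equal measure. Define $\psi$ by $\psi(0)=0$, with $\dot\psi=\one_\cT$ on $(0,t_*)$ and $\dot\psi=-\one_\cT$ on $(t_*,\tau)$. Put $\rho=Le^{\gamma\psi}$, where, for large $N$, the number $\gamma>0$ is determined by
\begin{equation}\label{norm}
\sqrt{72}\,\mathfrak c\int_0^\tau\rho^{5/2}\,dt=|\beta|.
\end{equation}
Since $\psi$ is $1$-Lipschitz, $(\max\rho)^{5/2}\le C'(1+\gamma)N^4$. Hence $\gamma\le C'\log N$ and $\max\rho\le C'N^{8/5}\log N$.

Let $I=\mu\rho$, where $\mu\in[1,1+\delta]$ will be chosen in Lemma \ref{rad}. This function increases and then decreases, $\dot I=0$ a.e.\ outside $\cT$, and $I(0)=I(\tau)=\mu L$. For large $N$,
\begin{equation}\label{I}
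L\le I\le A^2,\quad\int_0^\tau|\dot I|\le2A^2,\quad\int_0^\tau\frac{|\dot I|}{I^{3/2}}\le\frac4{L^{1/2}},\quad\int_0^\tau I^{5/2}\lesssim N^4.
\end{equation}

The $j$th pump will be close to $\sqrt{c_jI}\,e^{-i\vartheta_j}$ up to a small phase, where
\[
(c_1,\dots,c_5)=(2,2,2,3,3),\qquad\dot\vartheta_j=p(k_j)-\lambda c_jI.
\]
We take $ie^{-i\vartheta_1(0)}=\beta/|\beta|$ and $\vartheta_j(0)=0$ for $j\ge2$. Since $\sum q_j^*c_j=0$, the nonlinear frequency shifts preserve the resonance \eqref{res}:
\begin{equation}\label{coh}
ie^{ip(k)t}e^{-iq^*\cdot\vartheta(t)}=\beta/|\beta|.
\end{equation}

\subsection{The side bands}\label{ssb}
The pumps couple the side bands too strongly for a perturbative treatment, so we diagonalize this coupling. Fix $1\le m\le M$. For the ten indices $\alpha=(j,\pm)$, and for $\alpha'=(l,\cdot)$, set
\begin{gather*}
n(\alpha)=k_j\pm m,\qquad D_\alpha=\pm\big(p(k_j\pm m)-p(k_j)\big),\\
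\mathbb B_{\alpha\alpha'}=\pm\lambda(2-\delta_{jl})\sqrt{c_jc_l}.
\end{gather*}
The sign $\pm$ is always that of $\alpha$. Let $D=\operatorname{diag}(D_\alpha)$. For $\alpha\ne\alpha'$,
\begin{equation}\label{gap}
|D_\alpha-D_{\alpha'}|\sim N^2m^2\ \text{ if }j=l,\qquad|D_\alpha-D_{\alpha'}|\sim N^3m\ \text{ if }j\ne l.
\end{equation}

\begin{lemma}\label{diag}
For $0\le\xi\le A^2$ we have $D+\xi\mathbb B=P(\xi)\operatorname{diag}(\Lambda_\alpha(\xi))P(\xi)^{-1}$, where $P$ and $\Lambda_\alpha$ are real and smooth. Moreover,
\[
\Lambda_\alpha(0)=D_\alpha,\quad\Lambda_\alpha'(0)=\mathbb B_{\alpha\alpha},\quad P(0)=\mathrm{Id},\quad|\Lambda_\alpha''|+|(P^{\pm1})'|\lesssim N^{-2},
\]
and $|(P^{\pm1})'_{\alpha\alpha'}|\lesssim|D_\alpha-D_{\alpha'}|^{-1}$ for $\alpha\ne\alpha'$.
\end{lemma}

\begin{proof}
Let $\xi$ be complex with $|\xi|\le cN^2$, where $c$ is small. By Gershgorin's theorem there is exactly one eigenvalue $\Lambda_\alpha$ within $C|\xi|$ of each $D_\alpha$. It is simple, hence holomorphic. It is real for real $\xi$, because the matrix is then real.

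The eigenvalue equation shows that a unit right or left eigenvector for $\Lambda_\alpha$ has $\alpha'$ component $O(|\xi|/|D_\alpha-D_{\alpha'}|)$ when $\alpha'\ne\alpha$. Normalize the columns of $P$ by $P_{\alpha\alpha}=1$. Then $P$ is close to the identity. The rows of $P^{-1}$ are bounded left eigenvectors, so both $P$ and $P^{-1}$ obey this off-diagonal bound. Cauchy's estimates give the bounds on the derivatives, since $A^2=o(N^2)$. Differentiating the eigenvalue equation at $\xi=0$ gives $\Lambda_\alpha'(0)$.
\end{proof}

We now list the oscillations present in the solution. A \emph{wave} $\nu$ has a frequency $n_\nu\notin S$, a phase $\Omega_\nu(t)$ and a weight $w_\nu\le1$.
\begin{itemize}
\item Each $n\notin S$ that is not a side band carries one wave, with $\Omega_\nu=p(n)t$ and $w_\nu=1$. We call it \emph{principal}.
\item The side band $n(\alpha)$, $\alpha=(j,\pm)$, carries ten waves $\nu=(m,\alpha,\alpha')$, with
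\[
\Omega_\nu=\vartheta_j\pm\int_0^t\Lambda_{\alpha'}(I).
\]
If $\alpha'=\alpha$, the wave is \emph{principal} and $w_\nu=1$. Otherwise $w_\nu=A^2/|D_\alpha-D_{\alpha'}|$. We call it a \emph{mirror} wave if $\alpha'=(j,\mp)$, and a \emph{cross} wave in the remaining cases.
\end{itemize}
By Lemma \ref{diag},
\begin{equation}\label{Om}
\dot\Omega_\nu=p_\nu+\chi_\nu(I),\qquad\chi_\nu(0)=0,\quad|\chi_\nu'|\lesssim1,\quad|\chi_\nu''|\lesssim N^{-2},
\end{equation}
where the constant $p_\nu$ satisfies $|p_\nu-p(n_\nu)|\lesssim N^3M$. For a principal wave, $p_\nu=p(n_\nu)$ and $\chi_\nu'(0)=0$. For the mirror wave at $k_j+m$, with $m$ of either sign,
\begin{equation}\label{mirror}
p_\nu=2p(k_j)-p(k_j-m),\qquad\chi_\nu'(0)=-2\lambda c_j.
\end{equation}
By \eqref{gap}, the weights of the non-principal waves have $\ell^2$ norm $O(A^2N^{-2})=o(1)$.

On an interval $[0,t_1]\subset J_2$, a \emph{bounded wave sum} is a function
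\[
r=\sum_\nu w_\nu x_\nu(t)e^{-i\Omega_\nu}e_{n_\nu},\qquad\sum_\nu\|x_\nu\|_V^2\lesssim1.
\]
Source terms are measured by
\[
\|F\|_*^2=\sum_\nu w_\nu^2\,[e^{i\Omega_\nu}F_{n_\nu}]^2.
\]
This seminorm ignores the pump modes. By Lemma \ref{aux}(i), for a scalar function $f$ and a bounded wave sum $r$,
\begin{equation}\label{star}
\|F\|_*\lesssim\|F\|_{L^1_tL^2_x},\quad\|fF\|_*\lesssim\|f\|_V\|F\|_*,\quad\Big|\int_0^t\langle F,r\rangle\Big|\lesssim\|F\|_*.
\end{equation}

\subsection{Nonresonant interactions}
A \emph{decorated quadruple} is an element of $\Gamma$ together with a choice of a wave $\nu_i$ of frequency $n_i$ for each $n_i\notin S$. Its phase is $\Psi=\Omega_1-\Omega_2+\Omega_3-\Omega_4$. Here $\Omega_i=\vartheta_j$ if $n_i=k_j$, and $\Omega_i=\Omega_{\nu_i}$ otherwise. Let $\Phi^*$ be the corresponding alternating sum of the numbers $p(k_j)$ and $p_{\nu_i}$. By \eqref{Om} and \eqref{I}, we have $|\dot\Psi-\Phi^*|+\int|\ddot\Psi|\lesssim A^2=o(N^2)$. So Lemma \ref{aux}(ii) gives
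\begin{equation}\label{osc}
[e^{i\Psi}]\lesssim\tau_0^b|\Phi^*|^{-\sigma}\qquad\text{whenever }|\Phi^*|\gtrsim N^2.
\end{equation}

\begin{lemma}\label{nopump}
If $z$ is a bounded wave sum plus a function that is $o(1)$ in $L^\infty_{x,t}$, then $\|z\|_{L^4_{x,t}}\lesssim1$ and $\|\cN(z)\|_*\lesssim\tau_0^{1/2}+o(1)$.
\end{lemma}

\begin{proof}
Let $z^0$ be the part of the wave sum made of principal waves. By the Cauchy--Schwarz inequality, $z-z^0=o(1)$ in $L^\infty_{x,t}$.

Consider a quadruple in $\Gamma_0$ decorated by principal waves. Either it has no side band, and $\dot\Psi=\Phi$, or else $|\Phi^*|=|\Phi|\gtrsim N^2$. In both cases $[e^{i\Psi}]\lesssim\tau_0^b|\Phi|^{-\sigma}$. The proof of Lemma \ref{tri} thus gives $\|z^0\|_{L^4}\lesssim1$. It also shows that the principal waves contribute $O(\tau_0^{1/2})$ to $\|\cN(z^0)\|_*$. The other waves contribute $o(1)\|\cN(z^0)\|_{L^1_{x,t}}=o(1)$. Finally, H\"older's inequality gives $\cN(z)-\cN(z^0)=o(1)$ in $L^1_tL^2_x$.
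\end{proof}

\begin{lemma}\label{nonres}
Let $x^{(i)}=(x^{(i)}_\nu)$ be nonnegative sequences of $\ell^2$ norm at most one. Then, uniformly in these sequences,
\[
A^r\sum[e^{i\Psi}]\prod_{i:\,n_i\notin S}w_{\nu_i}x^{(i)}_{\nu_i}=o(1).
\]
The sum is over the decorated quadruples of $\Gamma_1$ if $r=1$, and over the decorated far quadruples of $\Gamma_2$ if $r=2$.
\end{lemma}

\begin{proof}
We may fix the pumps and their positions.

\smallskip\noindent\textit{The case $r=2$.}
The two other frequencies determine each other, so it suffices to bound $A^2[e^{i\Psi}]$. If neither is a side band, then $|\Phi^*|=|\Phi|\gtrsim N^2M^2=N^{3.6}$.

Suppose that one of them is a side band. Each of $n_1-n_2=n_4-n_3$ and $n_1-n_4=n_2-n_3$ is then, up to sign, the difference between a pump and a pump or side band. Both exceed $M$ in modulus, hence both are $\gtrsim N$. Thus $|\Phi|\gtrsim N^4$, and $|\Phi^*|\gtrsim N^4$ too.

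In all cases $A^2[e^{i\Psi}]\lesssim N^{1.62-3.6\sigma}=N^{-0.144}$.

\smallskip\noindent\textit{The case $r=1$.}
Call a wave \emph{light} if it is a cross wave, or a mirror wave at distance greater than $N^{0.3}$ from its pump. By \eqref{gap}, the weights of the light waves have $\ell^2$ norm $O(A^2N^{-2.45})$. Once one wave is fixed, the two remaining frequencies determine each other. Using $[e^{i\Psi}]\le2$, the terms containing a light wave therefore contribute $O(A^3N^{-2.45})=O(N^{-0.02})$.

For the other terms we claim that $|\Phi^*|\gtrsim N^2$ and
\begin{equation}\label{HS2}
\sum|\Phi^*|^{-2\sigma}\lesssim N^{2-8\sigma}.
\end{equation}
By \eqref{osc} and the Cauchy--Schwarz inequality, they then contribute $O(AN^{1-4\sigma})=O(N^{-0.15})$.

For these terms $|\Phi^*-\Phi|\le C_0N^{2.6}$, with some constant $C_0$. Where $|\Phi|\ge2C_0N^{2.6}$, the claim follows from \eqref{HS}. Elsewhere, \eqref{phi} shows that $n_i=k_j+m_i$ with $|m_i|\lesssim N^{0.6}$, where $k_j$ is the pump. Exactly one $m_i$ vanishes. For the principal and the mirror wave at $k_j+m$ we have, respectively,
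\[
p_\nu=p(k_j)+p'(k_j)m+4k_jm^3\pm\big((6k_j^2+1)m^2+m^4\big).
\]
Let $l_1,l_2,l_3$ be the nonzero numbers among the $(-1)^{i+1}m_i$, ordered so that $|l_1|\le|l_2|\le|l_3|$. Their sum is zero, so
\[
\Phi^*=(6k_j^2+1)(\pm l_1^2\pm l_2^2\pm l_3^2)+12k_jl_1l_2l_3+O(l_3^4).
\]
Whatever the signs, $|\pm l_1^2\pm l_2^2\pm l_3^2|$ is either $\sum l_i^2$ or $2|l_il_{i'}|$ for some $i\ne i'$. Since $|l_2|\ge|l_3|/2$, it is at least $|l_1l_3|$. As $|l_3|\lesssim N^{0.6}$, the other terms are $o(N^2)|l_1l_3|$. Hence $|\Phi^*|\gtrsim N^2|l_1l_3|$, and summing over $l_1$ and $l_3$ gives \eqref{HS2}.
\end{proof}

\subsection{Averaging over the amplitude}
Up to errors and slowly varying factors, the control on $J_2$ will be a sum of the functions
\[
g^l=\dot I\,I^{-1/2}e^{-i\vartheta_l}H_l,\qquad l=1,\dots,5.
\]
They are large. We show that, for a suitable $\mu$, their effect outside the pumps is small. Note that the waves, and hence $\|\cdot\|_*$, depend on $\mu$.

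\begin{lemma}\label{rad}
There is $\mu\in[1,1+\delta]$ such that $\sum_l\|g^l\|_*=o(1)$ on $J_2$.
\end{lemma}

\begin{proof}
\textit{Step 1. A scalar estimate.}
Let $\chi$ be real on $[0,A^2]$, with $\chi(0)=0$, $|\chi'|\sim1$ and $|\chi''|\lesssim N^{-2}$. Put $Z=I^{1/2}\exp(i\int_0^t\chi(I))$. We claim that
\begin{equation}\label{avg}
\int_1^{1+\delta}[Zf]^2\,d\mu\lesssim N^{0.04}\|f\|_{L^2}^2
\end{equation}
for every $f$ independent of $\mu$.

Let $\xi(t)=\int_0^t\rho\in[0,A^2]$. The function $\Xi(\mu)=\int_t^{t'}\chi(\mu\rho)$ satisfies $|\Xi'|\gtrsim|\xi(t)-\xi(t')|\gtrsim|\Xi''|$. One integration by parts gives
\[
\Big|\int_1^{1+\delta}e^{i\Xi}\,d\mu\Big|\lesssim\frac1{1+|\xi(t)-\xi(t')|}.
\]
Let $J'\subset J_2$ be an interval. In $|\int_{J'}Zf|^2$ we bound the factor $\mu$ by $2$, expand the square and use $\xi$ as the variable. The measure $f\rho^{1/2}dt$ becomes $f\rho^{-1/2}d\xi$, and $\int|f|^2\rho^{-1}d\xi=\int|f|^2dt$. Schur's test for the kernel above costs a factor $\log N$. Together with the trivial bound from $|Z|\le A$, this gives
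\[
\int_1^{1+\delta}\Big|\int_{J'}Zf\,dt\Big|^2d\mu\lesssim\min(\log N,A^2|J'|)\int_{J'}|f|^2\,dt.
\]
By Lemma \ref{aux}(iii), the left side of \eqref{avg} is therefore at most
\[
C\|f\|_{L^2}^2\int_0^\infty\min(\log N,A^2s)\,s^{-2b}\,ds\lesssim A^{4b-2}\log N\,\|f\|_{L^2}^2.
\]
Since $A^{4b-2}=N^{0.0324}$, the claim follows.

\smallskip\noindent\textit{Step 2. Families.}
Consider a family $(Z_\nu,f_\nu)$ of such pairs, with uniform constants. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\sum\|f_\nu\|_{L^2}^2\lesssim N^{-1/5}$;
\item[(ii)] $\sum\|f_\nu\|_{L^2}^2\lesssim1$ and $\sum\|\cS f_\nu\|_{L^2}^2\lesssim N^{-5}$.
\end{itemize}
Then
\begin{equation}\label{fam}
\Big(\int_1^{1+\delta}\sum_\nu[Z_\nu f_\nu]^2\,d\mu\Big)^{1/2}\le C'N^{-0.07}.
\end{equation}
In case (i) this follows from \eqref{avg}. In case (ii) we use \eqref{ibp} with $B=A$, then \eqref{avg} and H\"older's inequality. The resulting bound is
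\[
C'\big(N^{2+0.02-2.5}+A^3N^{-2.5}+AN^{-2.5\sigma}\big)\le C'N^{-0.07}.
\]

\smallskip\noindent\textit{Step 3. Conclusion.}
The cross waves contribute at most $CA^2N^{-3}\|g^l\|_{L^1_tL^2_x}\lesssim A^3N^{-3}$ to $\|g^l\|_*$.

Next, $g^l=\gamma I^{1/2}e^{-i\vartheta_l}H_l$ on $(0,t_*)$, and $g^l$ is the opposite of this on $(t_*,\tau)$. Multiplication by the indicator of an interval is bounded for $[\,\cdot\,]$. So, at the cost of a factor $C'\log N$, we may replace $g^l$ by $I^{1/2}e^{-i\vartheta_l}H_l$. For a principal or mirror wave we must then estimate $[Z_\nu f_\nu]$, with
\[
\chi(\xi)=\chi_\nu(\xi)+\lambda c_l\xi,\qquad f_\nu=(H_l)_{n_\nu}e^{i(p_\nu-p(k_l))t}.
\]
Here $\chi'(0)$ is $\lambda c_l$ or $\lambda(c_l-2c_j)$. Both are nonzero, so $\chi$ satisfies the hypotheses of Step 1.

The part of $f_\nu$ coming from $H_l-he_{k_l}$ satisfies (i), by \eqref{gram}. The part coming from $he_{k_l}$ falls into three classes.
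\begin{itemize}
\item For the principal wave at $n$, it is $f_{l,n}$.
\item For the mirror wave at $k_l+m$, it is $\overline{f_{l,k_l-m}}$, by \eqref{mirror} and because $h$ is real.
\item For the mirror wave at $k_j+m$ with $j\ne l$, it has modulus $|h_{k_j-k_l+m}|$.
\end{itemize}
The first two classes satisfy (ii), by \eqref{G2}. The third satisfies (i), by \eqref{G1}. By \eqref{fam}, $\int_1^{1+\delta}\sum_l\|g^l\|_*^2\,d\mu=o(1)$, and the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{kick}}
Fix $\mu$ as in Lemma \ref{rad}. We write $\varrho$ for any quantity bounded by
\[
C_K(\tau_0^{1/2}+L^{-1/2})+o(1).
\]

\smallskip\noindent\textit{Step 1. The control.}
We use Lemma \ref{switch} with $R'=CL^{1/2}$. We take $\tau_0$ so small, and $N$ so large, that its error is at most $\delta L^{-1/2}$. On $J_1$ we apply it with the targets $\alpha_j=\sqrt{c_jI(0)}\,e^{-i\vartheta_j(0)}$. On $J_3$ we shall apply it with $\alpha_j=0$. On $J_2$ we write $a_j=u_{k_j}$ and use the feedback
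\begin{equation}\label{fb}
g=\frac i2\,\dot I\sum_{j=1}^5\frac{c_ja_j}{\max(|a_j|^2,1)}\,H_j.
\end{equation}
It is Lipschitz in $u$, so Proposition \ref{wp} gives a solution in $X(J_2)$. The control vanishes outside $E$ and is bounded by $C'A^2\log N$. As long as all $|a_j|\ge1$, \eqref{H} gives
\begin{equation}\label{power}
g_{k_j}=\frac{ic_j\dot I}{2\bar a_j}.
\end{equation}

\smallskip\noindent\textit{Step 2. Change of unknowns.}
We remove the interactions in $\Gamma_3$ by a normal form. Put
\begin{align*}
y&=\lambda\sum_{\Gamma_3}\frac{u_{n_1}\bar u_{n_2}u_{n_3}}\Phi\,e_{n_4},\\
\cE&=\lambda\sum_{\Gamma_3}\frac{G_{n_1}\bar u_{n_2}u_{n_3}-u_{n_1}\bar G_{n_2}u_{n_3}+u_{n_1}\bar u_{n_2}G_{n_3}}\Phi\,e_{n_4}.
\end{align*}
Then $\cL y=\lambda\cN^3(u)+\cE$, so
\begin{equation}\label{nf}
(\cL(u-y))_n=-\lambda|u_n|^2u_n+\lambda(\cN^0+\cN^1+\cN^2)(u)_n+g_n-\cE_n.
\end{equation}
Let $z$ and $y^\perp$ be the parts of $u$ and $y$ with frequencies outside $S$, and put $r=z-y^\perp$. The function $y^\perp$ depends only on the $a_j$. As long as $\tilde a_j:=a_j-y_{k_j}\ne0$, write
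\[
\tilde a_j=|\tilde a_j|e^{-i\theta_j},\quad\phi_j=\theta_j-\vartheta_j,\quad\hat a_j=\sqrt{c_jI}\,e^{-i\theta_j},\quad\hat a=\sum_j\hat a_je_{k_j},
\]
with $\theta_j$ continuous. By Step 1 we can take $|\phi_j(0)|\lesssim\delta$.

If $n\notin S$ is not a side band, let $\zeta_n=e^{ip(n)t}r_n$. For the side bands, fix $m$ and use the notation of Section \ref{ssb}. Let $\mathcal C_\alpha$ be the identity if $\alpha=(j,+)$, and complex conjugation if $\alpha=(j,-)$. Define the $\zeta_{n(\alpha')}$ by
\begin{equation}\label{zeta}
s_\alpha:=\mathcal C_\alpha\big(e^{i\theta_j}r_{n(\alpha)}\big)=\sum_{\alpha'}P_{\alpha\alpha'}(I)\,e^{-i\int_0^t\Lambda_{\alpha'}(I)}\,\zeta_{n(\alpha')}.
\end{equation}
Write $\|\zeta\|_{\ell^2V}^2=\sum_{n\notin S}\|\zeta_n\|_V^2$.

\smallskip\noindent\textit{Step 3. The bootstrap assumptions.}
Suppose that, on $[0,t_1]$, the $\tilde a_j$ do not vanish and
\begin{equation}\label{boot}
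\|\zeta\|_{\ell^2V}\le20(R+1),\qquad\big||a_j|^2-c_jI\big|\le K,\qquad\int_0^{t_1}|\dot\phi_j|\le1.
\end{equation}
By Step 1, these inequalities are strict at $t_1=0$ if $K$ is large. The three quantities are continuous in $t_1$. For the first one, this is because each $\zeta_n$ is absolutely continuous, $\zeta_n=e^{ip(n)t}u_n$ for all but finitely many $n$, and $u\in X$. We shall show that the inequalities remain strict. All norms and integrals below are over $[0,t_1]$.

Since $L\ge K$, we have $I\le|a_j|^2\le4I$. Also $\|e^{i\phi_j}\|_V\le2$ and $\|\hat a_je^{i\vartheta_j}\|_V\lesssim A$. For $\nu=(m,\alpha,\alpha')$, Lemma \ref{diag} and \eqref{I} give
\begin{equation}\label{PV}
\|P_{\alpha\alpha'}(I)\|_V+\|(P^{-1})_{\alpha'\alpha}(I)\|_V\lesssim w_\nu.
\end{equation}
So $r$ is a bounded wave sum. With Lemma \ref{nopump} we obtain, in turn,
\begin{equation}\label{basic}
\begin{gathered}
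\sum_n|y^\perp_n|\lesssim I^{3/2}N^{-4},\qquad\|z\|\lesssim1,\qquad\int\|z\|_4^2\lesssim\tau_0^{1/2},\\
|y_{k_j}|\lesssim IN^{-4},\qquad|a_j-\hat a_j|\le C_KI^{-1/2}.
\end{gathered}
\end{equation}
In particular $|\tilde a_j|\sim I^{1/2}$. By H\"older's inequality,
\begin{equation}\label{pointw}
\begin{gathered}
|\cN^1(u)_{k_j}|\lesssim\|z\|_4^2,\qquad|\cN^2(u)_{k_j}|\lesssim I^{1/2},\qquad|\cN^3(u)_{k_j}|\lesssim I,\\
\sup_n|G_n|\lesssim I^{3/2}+\|z\|_4^2+\|g\|.
\end{gathered}
\end{equation}

Finally, $\int\|g\|\lesssim A$. By \eqref{fb} and \eqref{basic}, the control differs from $\frac i2\sum_l\sqrt{c_l}\,e^{-i\phi_l}g^l$ by at most $C_K|\dot I|I^{-3/2}$. So \eqref{I}, \eqref{star} and Lemma \ref{rad} give
\begin{equation}\label{gsmall}
\|g\|_*\le\varrho.
\end{equation}

\smallskip\noindent\textit{Step 4. The phases of the pumps.}
We have $\dot\theta_j=\re(i\dot{\tilde a}_j/\tilde a_j)$. By \eqref{nf},
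\[
\dot\phi_j=\lambda c_jI+\re\frac{-\lambda|a_j|^2a_j+\lambda(\cN^1+\cN^2)(u)_{k_j}+g_{k_j}-\cE_{k_j}}{\tilde a_j}.
\]
Since $a_j/\tilde a_j=1+O(AN^{-4})$, the term $\lambda c_jI$ and the first term of the fraction add up to at most $C_K$ in modulus. By \eqref{pointw}, $\cN^1+\cN^2$ contributes $O(1+\|z\|_4^2)$. By \eqref{power}, $g_{k_j}/a_j$ is purely imaginary, so the control contributes $O(|\dot I|AN^{-4})$. Lastly, $|\cE_{k_j}/\tilde a_j|\lesssim AN^{-4}\sup_n|G_n|$, whose integral is $O(A^4N^{-4})$. Therefore
\begin{equation}\label{phase}
\int|\dot\phi_j|\le\varrho.
\end{equation}

\smallskip\noindent\textit{Step 5. The moduli of the pumps.}
Define $q(n)\in\Z^5$ to be $q$ if $|n-q\cdot\bk|\le M$ for some $q\in\mathcal Q$, and zero otherwise. This is unambiguous by Lemma \ref{generic}(a). Let $Q_j$ be the Fourier multiplier with symbol $q_j(n)$, and put
\[
\mathcal A_j=\sum_nq_j(n)|u_n|^2=|a_j|^2+O(1).
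\]
By \eqref{wick} and \eqref{power},
\[
\dot{\mathcal A}_j-c_j\dot I=2\im\langle g,Q_jz\rangle+2\lambda\im\sum_\Gamma q_j(n_4)\,u_{n_1}\bar u_{n_2}u_{n_3}\bar u_{n_4}.
\]
We integrate from $0$ to $t\le t_1$. As $Q_jr$ is a bounded wave sum, the first term gives at most $\varrho$, by \eqref{star}, \eqref{gsmall} and \eqref{basic}. The sum over $\Gamma$ splits into four parts.
\begin{itemize}
\item On $\Gamma_3$ and on the near quadruples of $\Gamma_2$, we have
\[
q(n_1)-q(n_2)+q(n_3)-q(n_4)=0.
\]
Both sets are invariant under the symmetries of $\Gamma$. Symmetrizing the imaginary part replaces $q_j(n_4)$ by $-\frac14$ times the $j$th entry of this alternating sum. So they contribute zero.
\item The set $\Gamma_0$ contributes $O(\|z\|_{L^4_{x,t}}^3\|Q_jz\|_{L^4_{x,t}})=O(1)$, by Lemma \ref{nopump}.
\item On $\Gamma_1$, replace $u$ by $\hat a+r$. By \eqref{basic}, this changes the integrand by at most $C_K\|z\|_4^2+o(1)$. The new integral is $o(1)$, by Lemmas \ref{aux}(i) and \ref{nonres}.
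\item On the far quadruples of $\Gamma_2$, the same replacement changes the integrand by at most $C_K+CI^{5/2}N^{-4}$. By \eqref{I}, this has integral at most $\varrho+C$. The new integral is again $o(1)$, by Lemma \ref{nonres}.
\end{itemize}
Since $|a_j(0)|^2=c_jI(0)+O(1)$, we conclude that
\begin{equation}\label{action}
\big||a_j|^2-c_jI\big|\le C_1+\varrho,
\end{equation}
where $C_1$ does not depend on $K$. We fix $K\ge C_1+2$.

\smallskip\noindent\textit{Step 6. The equation for the other modes.}
In this step we consider only frequencies $n\notin S$. Let $\mathcal M$ be the part of $\cN^2(\hat a+r)$ coming from near quadruples. It is supported on the side bands, and for $0<|m|\le M$,
\begin{equation}\label{Mdef}
\mathcal M_{k_j+m}=2\sum_{l\ne j}\hat a_j\overline{\hat a_l}\,r_{k_l+m}+\sum_l(2-\delta_{jl})\hat a_j\hat a_l\,\bar r_{k_l-m}.
\end{equation}
We claim that
\begin{equation}\label{req}
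\cL r=\lambda\mathcal M+\mathfrak c\,\hat a_1\hat a_2\hat a_3\overline{\hat a_4}\,\overline{\hat a_5}\,e_k+F,\qquad\|F\|_*\le\varrho.
\end{equation}

We go through the terms of \eqref{nf}. The term $|z_n|^2z_n$ is $O(\tau_0)$ in $L^1_tL^2_x$. The term $\cN^0$ is covered by Lemma \ref{nopump}, and $g$ by \eqref{gsmall}.

By \eqref{basic}, $\cN^1(u)-\cN^1(\hat a+r)$ has $L^2_x$ norm at most $C_K\|z\|_4^2+o(1)$. Lemmas \ref{aux}(i) and \ref{nonres}, with duality in $\ell^2$, give $\|\cN^1(\hat a+r)\|_*=o(1)$.

Outside $S$, the term $\cN^2(u)$ is linear in $z$. By \eqref{basic}, it differs by at most $C_K$ in $L^2_x$ from
\[
\cN^2(\hat a+r)+\cN^2(\hat a+y^\perp).
\]
By Lemma \ref{nonres}, $\|\cN^2(\hat a+r)-\mathcal M\|_*=o(1)$.

There remains $\lambda\cN^2(\hat a+y^\perp)-\cE$. Outside $S$, the term $\cE$ involves only $a_j$ and $G_{k_j}$. By \eqref{pointw},
\[
G_{k_j}=-\lambda|a_j|^2a_j+O(I+\|z\|_4^2+\|g\|).
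\]
We drop this remainder, and replace $a_j$ by $\hat a_j$ in $\cE$ and $y^\perp$. The cost in $L^1_tL^2_x$ is at most $C_KA^4N^{-4}=o(1)$.

What is left is a sum of boundedly many monomials of degree five in the $\hat a_j$ and their conjugates, with constant coefficients $O(N^{-4})$. Each has frequency $q\cdot\bk\notin S$ and phase $q\cdot\theta$, for some $q\in\mathcal Q$. This frequency is not a side band. If $q\ne q^*$, Lemmas \ref{generic}(b) and \ref{aux} bound the seminorm $\|\cdot\|_*$ of the term by $CA^5N^{-4-4\sigma}=o(1)$.

For $q=q^*$ the frequency is $k$, where $\cE$ vanishes, and the monomial is $\hat a_1\hat a_2\hat a_3\overline{\hat a_4}\,\overline{\hat a_5}$. It arises in two ways.
\begin{itemize}
\item For $l=4,5$, the function $y^\perp$ contains the term $2\lambda\hat a_{i'}\overline{\hat a_l}\hat a_{i''}/\Phi_{il}$. It can occupy the first or the third position in $\cN^2$.
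\item It also contains $2\lambda\hat a_4\overline{\hat a_i}\hat a_5/\Phi$. By \eqref{res}, the frequency of this term is $k_{i'}-k_6+k_{i''}$ and its denominator is $\Phi_{i6}$. It occupies the second position, with $\hat a_{i'}$ and $\hat a_{i''}$ in either order.
\end{itemize}
The total coefficient is $4\lambda^2\sum_{i,l}\Phi_{il}^{-1}=\mathfrak c$. This proves \eqref{req}.

\smallskip\noindent\textit{Step 7. Closing the bootstrap.}
Let $F'_n=F_n-\dot\phi_jr_n$ if $n$ is a side band of $k_j$, and $F'_n=F_n$ otherwise. By \eqref{phase}, $\|F'\|_*\le\varrho$. Recall that $\dot\theta_j=p(k_j)-\lambda c_jI+\dot\phi_j$. Then \eqref{Mdef} and \eqref{req} give
\[
i\dot s_\alpha=\big((D+I\mathbb B)s\big)_\alpha\pm\mathcal C_\alpha\big(e^{i\theta_j}F'_{n(\alpha)}\big).
\]
By \eqref{zeta} and Lemma \ref{diag},
\[
i\dot\zeta_{n(\alpha')}=\sum_{\alpha=(j,\pm)}\pm(P^{-1})_{\alpha'\alpha}(I)\,\mathcal C_\alpha\big(e^{i\phi_j}e^{i\Omega_{(m,\alpha,\alpha')}}F'_{n(\alpha)}\big)+O\big(N^{-2}|\dot I||s|\big).
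\]
By \eqref{PV}, the primitive of the sum has $\ell^2V$ norm $O(\|F'\|_*)$. The last term is $O(A^2N^{-2})$ in $L^1_t\ell^2$. Off the side bands we integrate \eqref{req} directly and use \eqref{coh}. Altogether,
\begin{equation}\label{final}
\big\|\zeta-\zeta(0)+\Delta\one_{\{n=k\}}\big\|_{\ell^2V}\le\varrho,\qquad\Delta(t)=\frac\beta{|\beta|}\sqrt{72}\,\mathfrak c\int_0^tI^{5/2}e^{-iq^*\cdot\phi}.
\end{equation}

By \eqref{norm}, $\|\Delta\|_V\le2\mu^{5/2}|\beta|\le12(R+1)$. Also $\|\zeta(0)\|_{\ell^2}\le R+1+o(1)$. Hence $\|\zeta\|_{\ell^2V}\le13(R+1)+\varrho$. Take $L$ large, then $\tau_0$ small, then $N$ large, so that each of the quantities $\varrho$ is less than $\delta$. With \eqref{phase} and \eqref{action}, all the inequalities in \eqref{boot} are strict, and $|\tilde a_j|\gtrsim L^{1/2}$. By continuity they hold with $t_1=\tau$.

\smallskip\noindent\textit{Step 8. Conclusion.}
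We have $|\phi_j|\lesssim\delta$ and $|\mu-1|\le\delta$. So \eqref{norm} gives $|\Delta(\tau)-\beta|\lesssim\delta$. By Step 1, $|\zeta_k(0)-\beta|\le2\delta$. Since $P(I)=\mathrm{Id}+o(1)$ uniformly in $m$, and $y^\perp=o(1)$, the sequences $(|\zeta_n|)$ and $(|z_n|)$ differ by $o(1)$ in $\ell^2$. From \eqref{final} and Step 1 we obtain
\[
|u_k(\tau)|\lesssim\delta,\qquad\sum_{n\notin S\cup\{k\}}\big(|u_n(\tau)|-|u^0_n|\big)^2\lesssim\delta^2,\qquad|a_j(\tau)|^2\le8L.
\]

On $J_3$, Lemma \ref{switch} reduces the pumps to size at most $\delta$ and changes the moduli of the other modes by at most $\delta$ in $\ell^2$. So \eqref{goal} holds if $\delta$ is a small multiple of $\varepsilon$. The numbers $K,\delta,L,\tau_0$ depend only on $\lambda,k,R,\eta,\varepsilon$. The integer $N$ does not depend on $u^0$, so the controls are bounded uniformly in $u^0$. \qed

\section{Controllability: Global result}\label{s9}

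\subsection{Proof of Theorem \ref{main}}
Split $(0,T)$ into two intervals, over each of which $E$ has positive measure. By time reversal on the second one, it suffices to treat the case $u^1=0$. If $\lambda=0$, the result follows from Proposition \ref{local} by linearity. So let $\lambda\ne0$.

Choose $0<T_1<T_2<T$ so that $E$ has positive measure over each of the three resulting intervals. Let $\delta_0$ be given by Proposition \ref{local} on $[T_2,T]$. Let $n_0\in\mathbb N$ and $\varepsilon_0\le1$ be given by Proposition \ref{high}, for the part of $E$ over $(T_1,T_2)$ and the radius $R+1$. Choose $\eta>0$ such that
\[
\cT_\eta=\{t\in(0,T_1):|E_t|\ge\eta\}
\]
has positive measure, and put $\varepsilon=\varepsilon_0/(2n_0+1)$.

Let $\tau_0$ be the smallest of the numbers given by Proposition \ref{kick} for $R+1$, $\eta$, $\varepsilon$ and $|k|\le n_0$. Take an interval in $[0,T_1]$, of length at most $\tau_0$, that meets $\cT_\eta$ in positive measure. Divide it into $2n_0+1$ consecutive intervals with the same property.

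We let $u^0$ evolve freely up to the first of these intervals. We then apply Proposition \ref{kick} on them in turn, with $k=-n_0,\dots,n_0$. By \eqref{goal}, each step increases the norm, and the modulus of each coefficient, by at most $\varepsilon$. So the norm stays at most $R+1$ after every step. At the end $t_0$ of the last interval, $|u_k(t_0)|\le\varepsilon_0$ for all $|k|\le n_0$.

Proposition \ref{high} now gives $\|u(T_2)\|\le\delta_0$, and Proposition \ref{local} gives $u(T)=0$. The control is bounded by a constant $C$ independent of $u^0$. If $\|u^0\|\ge\delta_0$, this bound is at most $C\delta_0^{-1}\|u^0\|$. If $\|u^0\|<\delta_0$, we instead take $g=0$ up to time $T_2$ and use only Proposition \ref{local}. \qed

\subsection{Proof of Corollary \ref{cor}}
We use two results of \cite{CC}. By \cite[Theorem 3.1]{CC}, the solution of \eqref{ctrl} stays in $H^s$ if $u^0\in H^s$ and $g\in L^2_tH^s_x$. By \cite[Theorem 1.1]{CC}, for any $T'>0$, a state in $H^s$ with sufficiently small $L^2$ norm can be steered to zero by a control in $C([0,T'];H^s)$ that is supported in $\omega\times(0,T')$ and uniformly bounded in $L^\infty_tL^2_x$.

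By time reversal it suffices to steer $u^0$ to zero in time $T/2$. Apply Theorem \ref{main} on $(0,T/4)$, with target zero and with $E$ a compact rectangle of positive measure in $\omega\times(0,T/4)$. Mollify the control. It becomes smooth, keeps its $L^\infty$ bound, and is still supported in $\omega\times(0,T/4)$. The state at time $T/4$ is then in $H^s$, and by Proposition \ref{wp} it is as small as we wish in $L^2$. The local result on $(T/4,T/2)$ finishes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AS} Agrachev, A., Sarychev, A. (2005). Navier--Stokes equations: controllability by means of low modes forcing. \textit{J. Math. Fluid Mech.} 7:108--152.

\bibitem{BZ} Burq, N., Zhu, H. (2025). Observability of Schr\"odinger propagators on tori in rough settings. arXiv:2509.23965.

\bibitem{BZw} Burq, N., Zworski, M. (2017). Rough controls for Schr\"odinger operators on 2-tori. arXiv:1712.08635.

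\bibitem{CC} Capistrano-Filho, R. A., Cavalcante, M. (2018). Stabilization and control for the biharmonic Schr\"odinger equation. arXiv:1807.05264.

\bibitem{Co} Coron, J.-M. (2007). \textit{Control and Nonlinearity}. Mathematical Surveys and Monographs 136. American Mathematical Society.

\bibitem{DGL} Dehman, B., G\'erard, P., Lebeau, G. (2006). Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface. \textit{Math. Z.} 254:729--749.

\bibitem{FV} Friz, P., Victoir, N. (2006). A variation embedding theorem and applications. \textit{J. Funct. Anal.} 239:631--637.

\bibitem{Gr} Graves, L. M. (1950). Some mapping theorems. \textit{Duke Math. J.} 17:111--114.

\bibitem{GT} Gr\'ebert, B., Thomann, L. (2012). Resonant dynamics for the quintic nonlinear Schr\"odinger equation. \textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 29:455--477.

\bibitem{Gu} Gubinelli, M. (2012). Rough solutions for the periodic Korteweg--de Vries equation. \textit{Commun. Pure Appl. Anal.} 11:709--733.

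\bibitem{Ka} Karpman, V. I. (1996). Stabilization of soliton instabilities by higher-order dispersion: fourth order nonlinear Schr\"odinger-type equations. \textit{Phys. Rev. E} 53:1336--1339.

\bibitem{KS} Karpman, V. I., Shagalov, A. G. (2000). Stability of solitons described by nonlinear Schr\"odinger-type equations with higher-order dispersion. \textit{Physica D} 144:194--210.

\bibitem{La} Laurent, C. (2010). Global controllability and stabilization for the nonlinear Schr\"odinger equation on an interval. \textit{ESAIM Control Optim. Calc. Var.} 16:356--379.

\bibitem{LL} Laurent, C., Loyola, C. (2026). Global propagation of analyticity and unique continuation for semilinear conservative PDEs. arXiv:2602.11240.

\bibitem{Mo} Molinet, L. (2009). On ill-posedness for the one-dimensional periodic cubic Schr\"odinger equation. \textit{Math. Res. Lett.} 16:111--120.

\bibitem{NWX} Niu, J., Wang, M., Xiang, S. (2025). The periodic KdV with control on space-time measurable sets. arXiv:2507.13740.

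\bibitem{NX} Niu, J., Xiang, S. (2026). Small-time global controllability of NLS on torus with localized internal control. arXiv:2612.33071.

\bibitem{OT} Oh, T., Tzvetkov, N. (2017). Quasi-invariant Gaussian measures for the cubic fourth order nonlinear Schr\"odinger equation. \textit{Probab. Theory Related Fields} 169:1121--1168.

\bibitem{OW} Oh, T., Wang, Y. (2017). Global well-posedness of the periodic cubic fourth order NLS in negative Sobolev spaces. arXiv:1707.02013.

\bibitem{SZZ} Song, Y., Zheng, J., Zhou, R. (2025). Control and stabilization problem for a class of fourth-order nonlinear Schr\"odinger equation on boundaryless compact manifold. arXiv:2511.19890.

\bibitem{Yo} Young, L. C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. \textit{Acta Math.} 67:251--282.

\end{thebibliography}
\end{document}
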